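# False Convergence of an Over-Relaxed Iterative Procedure for a Mixture of Normal Distributions, and the Critical Step-Size for the Proportions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $x_1,\dots,x_N\in\mathbb R^n$ be independent observations from a mixture $p^o$ of $m$ normal densities with parameters $\{\alpha_i^o,\mu_i^o,\Sigma_i^o\}$. Call $\theta=\{\alpha_i,\mu_i,\Sigma_i\}_{i=1,\dots,m}$ *admissible* if the $\alpha_i$ are positive with sum 1 and the $\Sigma_i$ are positive-definite. For such a $\theta$, let $p_i$ be the normal density with mean $\mu_i$ and covariance $\Sigma_i$, and put

$$p=\sum_{i=1}^m\alpha_ip_i,\qquad r_i=\frac{\alpha_ip_i}{p},\qquad L=\sum_{k=1}^N\log p(x_k).$$

The stationary points of $L$ are the solutions of the likelihood equations

$$(1)\qquad \alpha_i=A_i,\quad \mu_i=M_i,\quad \Sigma_i=S_i,\qquad i=1,\dots,m,$$

where

$$A_i=\frac1N\sum_k r_i(x_k),\quad M_i=\frac1{NA_i}\sum_k r_i(x_k)x_k,\quad S_i=\frac1{NA_i}\sum_k r_i(x_k)(x_k-\mu_i)(x_k-\mu_i)^T.$$

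Peters and Walker [11] proposed solving (1) by the iteration

$$(2)\qquad \theta^{(l+1)}=\Phi_\epsilon(\theta^{(l)}),\qquad \Phi_\epsilon(\theta)=(1-\epsilon)\theta+\epsilon\{A_i,M_i,S_i\}.$$

They proved that, for a small step-size $\epsilon$ and with probability approaching 1 as $N\to\infty$, it converges locally to the consistent maximum-likelihood estimate. In [12] they extended this to $0<\epsilon<2$ and found that the best local rate requires $\epsilon>1$. Related local results are due to Xu [15], Helmbold et al. [7], and Bauer, Koller, and Singer [2].

Global results mostly concern $\epsilon\le1$, where (2) is a generalized EM algorithm and $L$ increases at each step [6], [14]. Jin et al. [9] showed that EM can be trapped by poor local maxima. Balanov and Bendory [1] showed that its population version finds the true density for univariate mixtures with a known common variance, from any start with positive weights and distinct means. Salakhutdinov and Roweis [13] and Yu [18] take longer steps, but adjust them along the way to keep $L$ increasing.

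This note starts from the following question. The fixed points of $\Phi_\epsilon$ are exactly the solutions of (1). However, the object being estimated is the density $p$, which does not depend on how its components are labeled. *If the densities produced by (2) converge, must their limit satisfy the likelihood equations?*

For iterates that remain in a compact set of admissible parameters, the answer is yes if $0<\epsilon\le1$, and also if $m\le2$ and $0<\epsilon<2$. We show that it is no for every $\epsilon\in(1,2)$ when $m\ge3$ and $n\ge27$. The failure occurs in the setting of [11] and [12]: the model is correct, and the conclusion holds with probability approaching 1 as $N\to\infty$, for a fixed open set of starting values. In the limit, three fitted components exchange places at every step, so that $p$ and $L$ stand still at a point which is not stationary. The nearest precedent known to us is Boyles's [3] specially designed generalized EM sequence, whose iterates circle while the likelihood converges.

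We then ask how far $\epsilon$ can be raised when the component densities are known and only the proportions are estimated. This case was studied locally by Peters and Coberly [10], and globally for $\epsilon=1$ by Cover [4] and by Csiszár and Tusnády [5]. If the estimate $\hat\alpha$ is unique and positive, we prove convergence from every positive starting value whenever $0<\epsilon<2$ and

$$\epsilon\le\frac1{1-\min_i\hat\alpha_i}.$$

The corresponding large-sample bound is sharp over all choices of normal components. When $\hat\alpha$ is uniform, the bound is $m/(m-1)$. For every step-size between this number and 2, we construct a sample with uniform $\hat\alpha$ for which the iterates always remain positive and yet there is an attracting cycle.

## 2. Fixed points and false solutions.

Throughout, we write $\rho=\epsilon-1$ and mark with a prime the quantities belonging to $\theta'=\Phi_\epsilon(\theta)$. Thus

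$$(3)\qquad \epsilon A_i=\alpha_i'+\rho\alpha_i,\qquad \epsilon M_i=\mu_i'+\rho\mu_i,\qquad \epsilon S_i=\Sigma_i'+\rho\Sigma_i.$$

We call $\theta$ a *false solution* if $\theta$ and $\theta'$ are admissible and $p'=p$, but $\theta$ does not satisfy (1).

Distinct normal densities are linearly independent [16]. Hence a mixture of $m$ distinct components determines its parameters up to relabeling. Note also that $\Phi_\epsilon$ commutes with every relabeling.

**Theorem 1.** *Suppose that $0<\epsilon\le1$, or that $m\le2$ and $0<\epsilon<2$. Then no sample admits a false solution.*

If the iterates remain in a compact admissible set and their densities converge, then $p'=p$ at each of their limit points. This gives the following

**Corollary.** *Under the hypotheses of Theorem 1, if the iterates (2) remain in a compact set of admissible parameters and their densities converge, then every limit point of the iterates satisfies (1).*

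The case $\epsilon\le1$ is the familiar ascent property of generalized EM algorithms. We include it because one calculation covers both cases.

**Proof of Theorem 1:** Suppose that $p'=p$. Set

$$\Gamma_i=\frac1{NA_i}\sum_kr_i(x_k)\log\frac{p_i'(x_k)}{p_i(x_k)}.$$

Since $p'/p=\sum_i r_i\,\alpha_i'p_i'/(\alpha_ip_i)$, Jensen's inequality gives

$$(4)\qquad 0=\frac{L'-L}N\ \ge\ \sum_iA_i\log\frac{\alpha_i'}{\alpha_i}+\sum_iA_i\Gamma_i.$$

Let $d_i=\mu_i'-\mu_i$, and let

$$K(U,V)=\tfrac12\left[\operatorname{tr}(V^{-1}U)-n-\log\det(V^{-1}U)\right].$$

This is positive for distinct positive-definite $U$ and $V$. With weights $r_i(x_k)/(NA_i)$, the second moment of the sample about $\mu_i'$ is $S_i-\frac{1-\rho}{\epsilon}d_id_i^T$. Substituting from (3), we obtain

$$(5)\qquad \epsilon\Gamma_i=K(\Sigma_i',\Sigma_i)-\rho K(\Sigma_i,\Sigma_i')+\frac{1-\rho}2\,d_i^T\Sigma_i'^{-1}d_i.$$

Similarly,

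$$\epsilon\sum_iA_i\log\frac{\alpha_i'}{\alpha_i}=\sum_i\alpha_i'\log\frac{\alpha_i'}{\alpha_i}-\rho\sum_i\alpha_i\log\frac{\alpha_i}{\alpha_i'}.$$

If $\rho\le0$, these identities show that the right side of (4) is positive unless $\theta'=\theta$.

Now let $m\le2$ and $0<\rho<1$. If $p$ is a single normal density, then every $p_i$ and $p_i'$ equals $p$. In that case $r_i\equiv\alpha_i$, and so $\theta'=\theta$.

The only remaining possibility with $\theta'\ne\theta$ is that $\Phi_\epsilon$ interchanges two distinct components. Then (3) gives

$$A_1-\rho A_2=(1-\rho)\alpha_2,\qquad A_2-\rho A_1=(1-\rho)\alpha_1,\qquad A_1-A_2=\frac{1-\rho}\epsilon(\alpha_2-\alpha_1).$$

By (5), the right side of (4) equals $(1-\rho)/\epsilon$ times

$$(\alpha_2-\alpha_1)\log\frac{\alpha_2}{\alpha_1}+\alpha_2K(\Sigma_2,\Sigma_1)+\alpha_1K(\Sigma_1,\Sigma_2)+\frac12\sum_iA_i\,d_i^T\Sigma_i'^{-1}d_i.$$

This is positive, which contradicts (4). ∎

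## 3. The false convergence result.

We measure parameters in the Euclidean norm, using the Frobenius norm for matrices. Balls and derivatives are taken within the affine space $\sum\alpha_i=1$. Our main result is the following

**Theorem 2.** *Let $1<\epsilon<2$, $m\ge3$, and $n\ge27$. There exist a mixture $p^o$ of $m$ distinct normal densities on $\mathbb R^n$ in equal proportions, and a closed ball $B$ of admissible parameters with positive radius, such that the following hold with probability approaching 1 as $N\to\infty$.*

*(i) The ball $B$ contains a false solution $\theta^*$, and no solution of (1) has the same density as $\theta^*$.*

*(ii) For every starting value in $B$, the iterates (2) remain in a compact set of admissible parameters and, after relabeling, converge geometrically to $\theta^*$. In particular, their densities and log-likelihoods converge to those of $\theta^*$.*

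Together with Theorem 1, this yields a

**Corollary.** *Let $0<\epsilon<2$. False solutions exist for some dimension and some sample if and only if $\epsilon>1$ and $m\ge3$.*

**Proof of Theorem 2:** Let $s>0$ be small. The letters $c$, $C$, $C_1$ and the $O$-symbols denote constants depending only on $\epsilon$, $m$, and $n$.

*The mixture.* Divide the coordinates into three blocks, $x=(x^{(1)},x^{(2)},x^{(3)})$, each of dimension at least 9. Read the indices $1,2,3$ cyclically. For $i\le3$, let $V_i$ be the diagonal matrix whose entries on blocks $i$, $i+1$, $i+2$ are $s^2$, $1$, $s$, respectively. Set

$$\mu_i^o=0,\qquad \Sigma_i^o=\frac{V_{i+1}+\rho V_i}{\epsilon},\qquad i=1,2,3.$$

The entries of $\Sigma_i^o$ on blocks $i$, $i+1$, $i+2$ are then

$$(6)\qquad \frac{s+\rho s^2}\epsilon,\qquad \frac{s^2+\rho}\epsilon,\qquad \frac{1+\rho s}\epsilon.$$

For $i>3$, set $V_i=\Sigma_i^o=I$ and $\mu_i^o=iRu$, where $u$ is a unit vector and $R$ will be chosen after $s$. Let every $\alpha_i^o$ be $1/m$.

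Let $B$ be the closed ball of radius $s^2/2$ about $\theta^\dagger=\{1/m,\mu_i^o,V_i\}$. For small $s$, every $\theta\in B$ satisfies

$$(7)\qquad \alpha_i\ge\frac1{2m},\qquad |\mu_i-\mu_i^o|\le\frac{s^2}2,\qquad \tfrac12V_i\le\Sigma_i\le\tfrac32V_i.$$

*The weighted moments.* Write $\tau(y)=(1,y,yy^T)$ and

$$T_i(\theta)=\frac1N\sum_kr_i(x_k)\,\tau(x_k-\mu_i^o),\qquad T_i^o=\frac1m(1,0,\Sigma_i^o).$$

If $E_j$ denotes expectation under the $j$th true component, then

$$(8)\qquad ET_i(\theta)-T_i^o=\frac1m\sum_jE_j\left[(r_i(x)-\delta_{ij})\,\tau(x-\mu_i^o)\right].$$

We claim that, uniformly on $B$,

$$(9)\qquad \|ET_i-T_i^o\|\le Cs^{9/2},\qquad \|\nabla ET_i\|\le Cs^{1/2}.$$

Suppose first that $m=3$. Under $E_j$, write $x=(\Sigma_j^o)^{1/2}z$ with $z$ standard normal, and let $D_i=(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)$. By (6), we have $\Sigma_j^o\le V_j/s$, while the entries of $\Sigma_j^o$ on each block $i\ne j$ are at least $\rho/\epsilon$. It follows from (7) that

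$$D_j\le\frac{C(1+|z|^2)}s,\qquad D_i\ge\frac{c|z^{(i)}|^2}{s^2}-1\quad(i\ne j).$$

Hence, for a suitable $C_1$, we have $D_i-D_j\ge2/s$ for both $i\ne j$ outside the event

$$G=\left\{\min_i|z^{(i)}|^2\le C_1s(1+|z|^2)\right\}.$$

The ratios of the determinants of the $\Sigma_i$ are $O(s^{-2n})$. Therefore $1-r_j\le Cs^{-n}e^{-1/s}$ outside $G$.

To estimate the contribution of $G$, fix a block $i$ and let $\tilde z$ consist of the other two blocks. If $C_1s\le\frac12$, the inequality $|z^{(i)}|^2\le C_1s(1+|z|^2)$ implies

$$|z^{(i)}|^2\le2C_1s(1+|\tilde z|^2),\qquad 1+|z|^2\le2(1+|\tilde z|^2).$$

The block has at least nine coordinates. Given $\tilde z$, the first of these inequalities therefore has probability at most $C[s(1+|\tilde z|^2)]^{9/2}$. Integrating over $\tilde z$ and adding the contribution from outside $G$, we obtain

$$(10)\qquad E_j\left[(1-r_j)(1+|z|^2)^2\right]\le Cs^{9/2}.$$

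For every $i$, both $|r_i-\delta_{ij}|$ and $r_i(1-r_i)$ are at most $1-r_j$. Moreover,

$$\nabla r_i=r_i\sum_{h\ne i}r_h\left[\nabla\log(\alpha_ip_i)-\nabla\log(\alpha_hp_h)\right].$$

Since $\|\Sigma_h^{-1}\|\le2s^{-2}$, each gradient on the right has norm at most $Cs^{-4}(1+|z|^2)$. Thus

$$\|\nabla r_i\|\le Cs^{-4}(1-r_j)(1+|z|^2).$$

As $\|\tau(x)\|\le C(1+|z|^2)$, the claim (9) follows from (8) and (10).

If $m>3$, fix $s$ and let $R\to\infty$. Under $E_j$, write $x=\mu_j^o+(\Sigma_j^o)^{1/2}z$, and consider the indices $i$ with $\mu_i^o\ne\mu_j^o$. For these indices, $r_i$ is exponentially small in $R^2$ on the event $|z|^2\le R$, uniformly on $B$. The complementary event has probability exponentially small in $R$. All other factors in (8) and in its derivative are bounded by polynomials in $R$ and $|z|$.

Deleting these components from $p$ therefore changes the $j$th term of (8), and its derivative, by amounts tending uniformly to zero. After the deletion, the terms with $j>3$ vanish, and those with $j\le3$ are estimated exactly as above. So (9) holds for sufficiently large $R$, which we now fix.

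The summands of $T_i$ and $\nabla T_i$ are continuous in $\theta$ on the compact set $B$ and are dominated by a polynomial in $|x_k|$. Averages of such functions converge almost surely to their expectations, uniformly in $\theta$ [8]. With probability approaching 1, therefore,

$$(11)\qquad \|T_i-T_i^o\|\le2Cs^{9/2},\qquad \|\nabla T_i\|\le2Cs^{1/2}\qquad\text{on }B.$$

We assume (11) from here on.

*The contraction.* If $T_i=(a,v,U)$ and $e_i=\mu_i-\mu_i^o$, then

$$A_i=a,\qquad M_i=\mu_i^o+\frac va,\qquad S_i=\frac{U-ve_i^T-e_iv^T}a+e_ie_i^T.$$

Near $T_i=T_i^o$ and $e_i=0$, these expressions have first and second derivatives bounded independently of $s$ and $R$. Replacing each $T_i$ by $T_i^o$ turns $\Phi_\epsilon$ into the map

$$\Psi(\theta)=\left\{\frac\epsilon m-\rho\alpha_i,\ \ \mu_i^o-\rho e_i,\ \ \epsilon\Sigma_i^o+\epsilon e_ie_i^T-\rho\Sigma_i\right\}.$$

By (11), we have on $B$

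$$\Phi_\epsilon=\Psi+O(s^{9/2}),\qquad \nabla\Phi_\epsilon=\nabla\Psi+O(s^{1/2})=-\rho I+O(s^{1/2}).$$

Let $P$ be the relabeling which puts component $i+1$ in position $i$ for $i=1,2,3$ and leaves the others in place. It is an isometry, and the choice of the $\Sigma_i^o$ gives $\Psi(\theta^\dagger)=P\theta^\dagger$. Put $F=P^{-1}\Phi_\epsilon$ and $\lambda=(1+\rho)/2<1$. If $s$ was chosen small enough, then

$$\|\nabla F\|\le\lambda\ \text{ on }B,\qquad \|F(\theta^\dagger)-\theta^\dagger\|\le(1-\lambda)\frac{s^2}2.$$

Thus $F$ is a contraction of $B$ into itself. Its fixed point $\theta^*$ satisfies $\Phi_\epsilon(\theta^*)=P\theta^*$.

The components of any parameter in $B$ are distinct, so $P\theta^*\ne\theta^*$. Hence $\theta^*$ is a false solution. Every admissible parameter with the same density is a relabeling of $\theta^*$ and also fails to satisfy (1). This proves (i).

Finally, $\Phi_\epsilon$ commutes with $P$, so $\Phi_\epsilon^l=P^lF^l$. The iterates starting in $B$ therefore stay in $B\cup PB\cup P^2B$, and

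$$\|P^{-l}\Phi_\epsilon^l(\theta)-\theta^*\|\le\lambda^l\|\theta-\theta^*\|.$$

This proves (ii). ∎

We remark that the true components in this example are widely separated. As $s\to0$, the event $|x^{(j)}|\le s^{1/4}$ has probability tending to 1 under the $j$th of the first three components, and to 0 under the other two.

The false limit can nevertheless be almost singular to the true density. Take $m=3$, and consider the event that some block has norm at most $s^{3/4}$. Its probability tends to 0 under $p^o$, and to 1 uniformly over the densities with parameters in $B$. So the total variation distance between $p^o$ and the false limit can be made arbitrarily close to 1.

The lower bound on the dimension was needed only for (10). Take $m=n=3$ and let $z$ be uniform on $\{-1,1\}^3$. Then $G$ is empty for small $s$, and the same proof gives an attracting false solution for the resulting sample of 24 points, and for all samples near it.

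The proof of Theorem 2 also applies when $S_i$ is centered at $M_i$, as in the usual EM algorithm. The only change in $\Psi$ is that the term $\epsilon e_ie_i^T$ disappears.

## 4. The critical step-size for the proportions.

Now let $m\ge2$ and hold the densities $p_i$ fixed. The procedure becomes

$$(12)\qquad \alpha_i'=\alpha_i\left(\epsilon g_i(\alpha)-\rho\right),\qquad g_i(\alpha)=\frac1N\sum_k\frac{p_i(x_k)}{p(x_k)}.$$

We continue to denote this map by $\Phi_\epsilon$. Since $\sum\alpha_ig_i=1$, it preserves the sum of the proportions. The function $L$ is concave, and a positive probability vector maximizes it if and only if every $g_i$ equals 1.

**Theorem 3.** *Suppose that $L$ has a unique maximizer $\hat\alpha$ among probability vectors, and that $a=\min_i\hat\alpha_i$ is positive. If $0<\epsilon<2$ and $\epsilon\le1/(1-a)$, then from every positive starting value the iterates (12) remain positive and converge to $\hat\alpha$.*

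**Corollary.** *Fix positive true proportions, and let $a^o=\min_i\alpha_i^o$.*

*(i) Suppose that $0<\epsilon<1/(1-a^o)$. For any known, distinct normal components, with probability approaching 1 as $N\to\infty$, the procedure (12) converges to the maximum-likelihood estimate from every positive starting value.*

*(ii) Suppose that $\epsilon>1/(1-a^o)$. There are normal components and a nonempty open set of positive starting values from which, with probability approaching 1, the first iterate has a negative entry.*

The proof uses the function $H(\alpha)=\sum\hat\alpha_i\log\alpha_i$, whose monotonicity for $\epsilon=1$ goes back to [5].

**Proof of Theorem 3:** Let $\hat p=\sum\hat\alpha_ip_i$ and $h_i=1/g_i(\alpha)$. Since $g_i(\hat\alpha)=1$, Schwarz's inequality gives

$$1=\left(\frac1N\sum_k\frac{p_i(x_k)}{\hat p(x_k)}\right)^2\le g_i(\alpha)\cdot\frac1N\sum_k\frac{p_i(x_k)p(x_k)}{\hat p(x_k)^2}.$$

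Multiplying by $\hat\alpha_ih_i$ and summing over $i$, we find

$$(13)\qquad \sum_i\hat\alpha_ih_i\le\frac1N\sum_k\frac{p(x_k)}{\hat p(x_k)}=\sum_j\alpha_jg_j(\hat\alpha)=1.$$

Define a matrix $W$ by $W_{ij}=\epsilon\hat\alpha_j-\rho\delta_{ij}$. Its rows sum to 1, its off-diagonal entries are positive, and $\sum_i\hat\alpha_iW_{ij}=\hat\alpha_j$. The hypothesis $\epsilon\le1/(1-a)$ says precisely that its diagonal entries are nonnegative. By (13),

$$\frac{\alpha_i'}{\alpha_i}=\frac{\epsilon-\rho h_i}{h_i}\ \ge\ \frac{\sum_jW_{ij}h_j}{h_i}>0.$$

Thus $\alpha'$ is positive. By the concavity of the logarithm,

$$(14)\qquad H(\alpha')-H(\alpha)\ge\sum_i\hat\alpha_i\left[\log\sum_jW_{ij}h_j-\sum_jW_{ij}\log h_j\right]\ge0.$$

It follows that the iterates remain in a compact set of positive vectors and that $H$ converges along them. At any limit point, every bracket in (14) must vanish. Hence $h$ is constant on the support of each row of $W$.

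If $m\ge3$, any two indices lie in the support of a third row. If $m=2$, then $\operatorname{tr}W=2-\epsilon>0$, so one row has full support. In either case all the $g_i$ are equal, and their common value is 1. Thus $\hat\alpha$ is the only limit point. ∎

**Proof of the corollary:** The $p_i$ are linearly independent analytic functions. For $N\ge m$, the matrix $(p_i(x_k))$ therefore has rank $m$ almost surely, and $L$ is strictly concave. The likelihood equations have a solution converging in probability to $\alpha^o$ (see the appendix of [11]), and this solution must be $\hat\alpha$. Now (i) follows from Theorem 3.

For (ii), choose $i$ with $\alpha_i^o=a^o$. Since $\rho>\epsilon a^o$, there is a closed ball of positive probability vectors on which $\rho\alpha_i>\epsilon a^o$. Give the components identity covariance and means $jRu$, $j=1,\dots,m$. As $R\to\infty$, $EA_i$ tends to $a^o$ uniformly on this ball. For a fixed large $R$, the uniform law of large numbers then gives $\alpha_i'=\epsilon A_i-\rho\alpha_i<0$ throughout the ball, with probability approaching 1. ∎

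The bound in Theorem 3 is largest when $\hat\alpha$ is uniform, and it then equals $m/(m-1)$. (The same fraction occurs in Titterington's algorithm for optimal design [17], where $m$ counts regression parameters.) In this case the bound remains sharp even among samples for which no iterate can become negative. The following is proved in the appendix.

**Theorem 4.** *Let $m\ge3$ and $m/(m-1)<\epsilon<2$. There are $m$ normal densities on $\mathbb R^m$ and a finite sample such that the uniform vector is the unique maximizer of $L$, the map (12) takes every positive probability vector to a positive probability vector, and this map has an attracting cycle of period $m$.*

## 5. Concluding remarks.

Locally, every step-size in $(0,2)$ is safe for large samples. Theorem 2 shows that, for $m\ge3$ and $n\ge27$, no step-size in $(1,2)$ chosen from $m$ and $n$ alone excludes false limits.

This bears on the choice of a stopping rule. A rule based on the change in $L$, or in the fitted density, will accept the false limit. A rule based on the residuals of (1), computed without relabeling, will reject it once the tolerance is small enough.

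Some questions are left open. The ball $B$ is small, and we have not estimated how often a customary initialization reaches it. We have not determined the least dimension in which Theorem 2 holds. For $m\ge3$ and non-uniform $\hat\alpha$, we do not know whether iterates of (12) that remain positive can fail to converge when $\epsilon\le m/(m-1)$.

## Appendix

We prove Theorem 4. The observations will rank the components in cyclically shifted orders, as the voters do in Condorcet's paradox. Indices now run over $0,\dots,m-1$ and are read modulo $m$.

An observation $x$ enters (12) only through its *profile* $q=(p_i(x))_i$, taken up to a positive factor. Let $p_i$ have identity covariance and the $i$th coordinate vector as its mean. Then $x=(\log q_i)_i$ has profile $q$. Hence every finitely supported distribution of positive profiles with rational masses comes from a sample. We first allow real masses and write $E$ for the average over profiles, so that $g_i(\alpha)=E[q_i/(\alpha\cdot q)]$.

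*The profiles.* For small $\delta>0$, define a probability vector $\beta$ by

$$\beta_1=\delta,\qquad \beta_j=\beta_{j-1}^{\,2^{m+1}}\quad(2\le j\le m-1),\qquad \beta_0=1-\sum_{j\ge1}\beta_j.$$

Let $c_1,\dots,c_{m-1}$ and $y_2,\dots,y_{m-1}$ be unknowns in $[\frac12,\frac32]$. For each $j=1,\dots,m-1$, define

$$b_0=1,\qquad b_t=c_t\beta_j^2b_{t-1}^2\quad(1\le t\le m-1).$$

Then $b_t$ is of exact order $\beta_j^{2^{t+1}-2}$. The profiles of *type $j$* are the $m$ vectors $q_i=b_{t-i}$, one for each shift $t=0,\dots,m-1$. They share equally a total mass $w_j$, where

$$w_j=\frac{m-1}{m-j}\,y_j\beta_{j-1}\quad(j\ge2),\qquad w_1=1-\sum_{j\ge2}w_j.$$

This distribution is invariant under cyclic shifts. All limits below are taken as $\delta\to0$ and are uniform in the unknowns.

*Estimates at $\beta$.* Consider $r_i=\beta_iq_i/(\beta\cdot q)$ for the profile of type $j$ and shift $t$. For $i>j$,

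$$r_i\le\frac{\beta_i}{\beta_0b_{m-1}}=O\left(\beta_{i-1}^{\,2^m}\right)=o(\beta_{i-1}).$$

Among the indices $i\le j$, the largest $q_i$ occurs at $i=\min(t,j)$. Each of the others is at most $2\beta_j^2$ times as large, whereas all the corresponding weights lie between $\beta_j$ and 1. Hence $r_{\min(t,j)}\to1$.

The types $j>i$ have total mass $o(\beta_{i-1})$ for every $i\ge1$. Consequently,

$$(15)\qquad A_0\to\frac1m,\qquad \frac{A_i}{\beta_{i-1}}\to\frac{m-1}m\,y_i\quad(i\ge2),\qquad E[r_i(1-r_i)]=o(\beta_{i-1})\quad(i\ge1).$$

Next consider $q_0q_i/(\beta\cdot q)^2$ for $i\ge1$. For the shift $t=0$, it tends to 0. For $t\ge1$, it is at most $b_t/(\delta b_{t-1})^2\le\frac32$, so the types $j\ge2$ contribute $o(1)$ to its average. For type 1 and $t\ge1$, we have $\beta\cdot q\sim\delta b_{t-1}$, so it equals $c_t+o(1)$ if $i=t$ and is $o(1)$ otherwise. Therefore

$$(16)\qquad E\left[\frac{q_0q_i}{(\beta\cdot q)^2}\right]\to\frac{c_i}m\quad(i\ge1).$$

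*Choice of the unknowns.* Put $\epsilon_0=(\beta_0-\beta_{m-1})/(\beta_0-A_0)$. Then $\Phi_{\epsilon_0}(\beta)_0=\beta_{m-1}$ and $\epsilon_0\to m/(m-1)$. We impose the equations

$$(17)\qquad \frac1{g_0(\beta)}E\left[\frac{q_0q_i}{(\beta\cdot q)^2}\right]=1\quad(i\ge1),\qquad \frac{\Phi_{\epsilon_0}(\beta)_i}{\beta_{i-1}}=1\quad(i\ge2).$$

By (15) and (16), the left sides form a continuous function $f$ of $v=(c,y)$ which converges uniformly to the identity. For small $\delta$, the map $v\mapsto v-f(v)+(1,\dots,1)$ takes the cube of unknowns into itself. Brouwer's theorem then supplies a solution of (17).

Since the entries sum to 1, we now have $\Phi_{\epsilon_0}(\beta)_i=\beta_{i-1}$ for every $i$. By cyclic symmetry, $\beta$ lies on a cycle of period $m$.

*Positivity.* The identity $\sum_i\beta_iE[q_0q_i/(\beta\cdot q)^2]=g_0(\beta)$ shows that the first equation in (17) holds for $i=0$ as well. Thus all partial derivatives of the convex function $g_0$ are equal at $\beta$, and $\beta$ minimizes $g_0$ over all probability vectors. It follows that

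$$1+\epsilon_0(g_0(\alpha)-1)\ge\frac{\beta_{m-1}}{\beta_0}>0$$

for every probability vector $\alpha$. By symmetry, the same bound holds for every $g_i$. Hence $\Phi_{\epsilon_0}$ preserves positivity.

*Attraction.* Define $F(\alpha)_{i-1}=\Phi_{\epsilon_0}(\alpha)_i$, so that $F(\beta)=\beta$ and $F^m=\Phi_{\epsilon_0}^m$. Use $\log\alpha_1,\dots,\log\alpha_{m-1}$ as coordinates. In these coordinates, the derivative of $\log\alpha_0$ at $\beta$ is $O(\delta)$.

The derivative of $g_0$ at $\beta$ vanishes, so that of $\log F_{m-1}$ is also $O(\delta)$. For $i\ge2$, the derivative of $A_i$ is $O(E[r_i(1-r_i)])$, and that of $\alpha_i$ is $O(\beta_i)$. Both are $o(\beta_{i-1})$, so the derivative of $\log F_{i-1}$ tends to zero. The Jacobian of $F$ at $\beta$ therefore tends to zero, and the cycle is attracting for small $\delta$.

*Passage to a sample.* Fix $\delta$ so small that, in addition, $\epsilon_0<\epsilon$. Multiply all the masses by $\epsilon_0/\epsilon$, and give the remaining mass to the profile $(1,\dots,1)$. This multiplies each $g_i-1$ by $\epsilon_0/\epsilon$, so the new $\Phi_\epsilon$ is the old $\Phi_{\epsilon_0}$.

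The attracting cycle, and a positive lower bound on the multipliers in (12), both survive small changes in the masses. We may therefore make the masses rational while keeping the cyclic symmetry. By that symmetry, every $g_i$ equals 1 at the uniform vector. For small $\delta$, the profiles of type 1 are close to the coordinate vectors and span $\mathbb R^m$. Hence $L$ is strictly concave, and the uniform vector is its unique maximizer. ∎
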